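# How much monotone space does robust planted clique recovery need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mardia showed that a clique of size $k\ge C\sqrt n$ planted in $\mathsf G(n,\frac12)$ can be recovered with $O(\log n\cdot\log^* n)$ bits of space, and asked whether $O(\log n)$ bits suffice. A negative answer would separate $\mathsf L$ from $\mathsf P$. We study the question for monotone switching networks, the standard model of monotone space.

> *How large must a planted clique be before a monotone logspace algorithm can find it robustly?*

Fix $0<\epsilon<1/10$. We call an algorithm robust if it fails with probability at most $\exp(-n^\epsilon)$, or if it succeeds with probability at least $2/3$ at every edge density in $[\frac12,\frac12+n^{\epsilon-1}]$. Mardia's algorithm, which is not monotone, has both properties after one threshold is adjusted. For $\sqrt n\le k\le n^{2/3}$, we prove unconditionally that robust detection and robust recovery both have monotone space complexity
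$$\Theta\left(\log n\cdot\log\left(2+\frac{n\log n}{k^2}\right)\right).$$

1. At $k=C\sqrt n$, this is $\Theta(\log n\cdot\log\log n)$.
2. It is $O(\log n)$ exactly when $k=\Omega(\sqrt{n\log n})$, the scale at which degree counting works.

Without robustness the formula is false, and the monotone complexity of recovery at $k=C\sqrt n$ remains open.

## 1 Introduction

In the planted clique problem, $k$ random vertices of an Erdős–Rényi graph $\mathsf G(n,\frac12)$ are made into a clique. Detection is the task of telling this graph from an unmodified one, and recovery is the task of listing the $k$ vertices. Both take polynomial time once $k=\Omega(\sqrt n)$ [AKS98].

Mardia [Mar20] asked how much memory these tasks need. Counting edges detects a clique of size $C\sqrt n$ in logarithmic space, with constant error. Counting degrees [Kuč95] recovers a clique of size $C\sqrt{n\log n}$ in logarithmic space. Mardia designed an iterated filter for the sizes in between. It uses $O(\log n\cdot\log^*n)$ bits at $k=C\sqrt n$, and $O(\log n)$ bits once $k/\sqrt n$ exceeds some fixed iterated logarithm of $n$. He suggested that $O(\log n)$ bits should suffice throughout.

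Since recovery takes polynomial time, refuting this suggestion would prove $\mathsf L\ne\mathsf P$. We therefore restrict the algorithm. Monotonicity is a natural restriction here, because planting only adds edges and both classical logspace tests are monotone.

> *Can a monotone logspace algorithm match Mardia's guarantees, or extend them to $k=C\sqrt n$?*

**Robustness:** One of those guarantees is a very small failure probability: the filter errs with probability $O(\exp(-n^{0.48}))$. We ask for much less. Fix any $0<\epsilon<1/10$. Our lower bound needs only one of the following two properties.

- *Reliability.* The algorithm fails with probability at most $\exp(-n^\epsilon)$ in the usual model.
- *Tolerance.* The algorithm succeeds with probability at least $2/3$ whenever the background edge density is in $[\frac12,\frac12+n^{\epsilon-1}]$.

Tolerance amounts to withstanding about $n^{1+\epsilon}$ extra random edges. For comparison, the number of edges of $\mathsf G(n,\frac12)$ already fluctuates by $\Theta(n)$.

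**Main result:** The formal statement is Theorem 1 in Section 2.4.

> For $\sqrt n\le k\le n^{2/3}$, reliable or tolerant detection and recovery all have monotone space complexity $\Theta\big(\log n\cdot\log(2+n\log n/k^2)\big)$.

Under either robustness requirement, this has three consequences.

1. At $k=C\sqrt n$, the monotone space complexity is $\Theta(\log n\cdot\log\log n)$. A monotone algorithm cannot even match the $\log^*n$ bound.
2. Monotone logspace suffices exactly when $k=\Omega(\sqrt{n\log n})$. Any logspace algorithm for asymptotically smaller cliques needs negations.
3. At $k=\lceil\sqrt n\log\log n\rceil$, recovery is in logspace but needs monotone switching networks of size $n^{\Theta(\log\log n)}$.

The lower bound holds even if the algorithm only has to output a nonempty subset of the clique. It therefore covers the filtering stage by itself.

We do not settle Mardia's question for general algorithms. Nor can robustness simply be dropped from the theorem. With error $o(1)$ at density exactly $\frac12$, monotone logspace recovers cliques of size $7\sqrt{n\ln\ln n}$ (Proposition 2.7).

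**Open Problem:** Is there a monotone logspace algorithm that recovers a clique of size $C\sqrt n$ with probability $2/3$ at density exactly $\frac12$?

### 1.1 Related Work

**Planted Clique with Limited Resources:** The best space bound we know at $k=C\sqrt n$ is that of [Mar20]. Kunisky and Mao [KM26] give recent time bounds in this regime, and [Mar21] studies logspace reductions from planted clique. Unconditional lower bounds for directed and bipartite variants are known for broadcast protocols [CG19] and streaming algorithms [GHPS26]. Those models limit access to the input, whereas ours may read any edge any number of times.

**Monotone Space:** Potechin [Pot10] introduced Fourier methods for monotone switching networks. Chan and Potechin [CP14] applied them to the worst-case clique problem. Filmus, Pitassi, Robere and Cook [FPRC13] obtained average-case bounds for the generation problem.

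**Monotone Bounds for Clique:** The classical circuit lower bounds [Raz85, AB87] take isolated cliques as their positive instances. In the same setting, Błasiok and Meierhöfer [BM25] show that separating $\mathsf G(n,\frac12)$ from an isolated clique of size $n^{1-\delta}$ needs monotone circuits of size $n^{\Omega(\log n)}$. Such bounds do not transfer to planted cliques, because the background edges help a monotone algorithm. Indeed, that bound holds at $k=n^{2/3}$, where degree counting solves the planted problem.

Rossman [Ros10, Ros15] proves monotone lower bounds for small subgraphs of sparse random graphs, and we borrow his use of added random edges. We know of no earlier superlogarithmic monotone space lower bound for cliques of size at least $\sqrt n$ planted in $\mathsf G(n,\frac12)$.

### 1.2 Notation and Problem Definition

**Notation:** We write $\log$ for the base-2 logarithm. A graph on $[n]$ is identified with its edge set, and $V(H)$ is the set of endpoints of the edges of $H$. The clique on $U$ is $\binom U2$. For a real function $h$ on graphs, $\mathbb Eh$ is its mean under $\mathsf G(n,\frac12)$ and $\|h\|^2=\mathbb Eh^2$. Throughout, $0<\epsilon<1/10$ is fixed, $n$ is sufficiently large, and implied constants may depend on $\epsilon$.

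**Definition 1.1 (Graph distributions).** In $\mathsf G(n,p)$, each pair is an edge independently with probability $p$. To sample $\mathsf G(n,p,k)$, draw $G\sim\mathsf G(n,p)$ and an independent uniform $k$-set $K$, and return $G\cup\binom K2$.

**Definition 1.2 (Detection and recovery).** A detection algorithm has error at most $\delta$ at density $p$ if it accepts $\mathsf G(n,p,k)$ and rejects $\mathsf G(n,p)$, each with probability at least $1-\delta$. A recovery algorithm has error at most $\delta$ at density $p$ if it outputs $K$ on $\mathsf G(n,p,k)$ with probability at least $1-\delta$.

**Definition 1.3 (Robustness).** An algorithm is *$\alpha$-reliable* if its error at density $\frac12$ is at most $\exp(-n^\alpha)$. It is *$\alpha$-tolerant* if its error is at most $1/3$ at every density $p\in[\frac12,\frac12+n^{\alpha-1}]$. The algorithm is not told $p$.

### 1.3 Our Techniques

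**From paths to a linear identity:** A switching network accepts when its two terminals are connected. For each node, consider the indicator that it is reachable from the first terminal. The difference of these indicators across a wire labelled $e$ vanishes on every graph containing $e$. If the network computes $f$ and accepts $x$, then $1-f$ is a signed sum of such differences with labels in $x$.

As in [Pot10, CP14], we seek a linear functional that nearly annihilates every one of these differences. Ours will also assign to $f$ roughly its acceptance probability on graphs with no planted clique. For a small network, that probability must then be large.

**A centred clique:** The value $h(G\cup\binom K2)$ is a polynomial in the indicators $\mathbb 1_{u\in K}$. We replace each indicator by a mean-zero variable that still equals $1$ on $K$, and truncate at degree $\Theta(\log n)$. The centring is modelled on the pseudo-moments of Feige and Krauthgamer [FK03], and truncating by the number of vertices follows [BHK+19]. The main task is to make the coefficients decay for every bounded $h$ when $k\ge\sqrt n$.

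**Two kinds of noise:** We first smooth $h$ by adding random single edges and random stars. We then split each term of the expansion into a maximal matching and the remaining vertices. The single edges pay for the matching with a polynomial factor to spare. The stars pay for the remaining vertices with very little to spare, so we charge every combinatorial loss to the matching.

Stars of size up to a small multiple of $\sqrt{n\log n}$ can be hidden inside a slightly denser random graph. Each degree of the expansion therefore gains a factor of about $k/\sqrt{n\log n}$ in squared norm. Accumulated over $\Theta(\log n)$ degrees, this gives the lower bound.

**The matching algorithm:** We count common neighbours of small vertex sets, following the boosting idea of [AKS98]. A vote among independent groups of vertices makes the test reliable.

## 2 Lower Bounds and Algorithms

Section 2.1 defines the model, and Sections 2.2 and 2.3 develop the lower bound. Section 2.4 gives the algorithm and proves the main theorem. Section 2.5 shows that the theorem needs both of its restrictions.

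### 2.1 Model of Computation

A *monotone switching network* is an undirected multigraph with two terminals $s,t$. Each of its edges, called wires, is labelled by a pair $e\in\binom{[n]}2$ or by the constant $1$. On input $x$, a wire is on if its label is $1$ or belongs to $x$. The network accepts if some path of wires that are on joins $s$ to $t$.

The *size* of a network is its number of wires, and its *space* is the logarithm of its size. If negated labels are also allowed, polynomial size captures exactly nonuniform logspace, by [Rei08].

A recovery algorithm consists of one network per vertex, and it outputs the vertices whose networks accept. Its size is the total number of wires. Networks may depend arbitrarily on $n$ and $k$.

Series and parallel composition turn a monotone formula of fan-in two and depth $d$ into a network of size at most $2^d$. Every threshold function of $r$ bits has a monotone formula of depth $O(\log r)$ [AKS83].

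### 2.2 Planting small cliques under noise

Set
$$\rho=n^{\epsilon-1},\qquad \sigma=\frac{\epsilon}{30}\sqrt{\frac{\ln n}{n}},\qquad \tau=\left\lfloor\frac{\epsilon}{24}\log n\right\rfloor .$$

For a graph $H$, let $(J_Hh)(x)=h(x\cup H)$. A *growth operator* is a convex combination of the $J_H$. Growth operators preserve constants, pointwise inequalities and monotonicity. Every growth operator $T$ satisfies $(Th)^2\le T(h^2)$. All operators below are linear combinations of the $J_H$, so they commute.

Let $I$ be the identity and $d_e=J_{\{e\}}-I$. Define
$$S=\prod_e(I+\rho d_e),\qquad B_u=\prod_{e\ni u}(I+\sigma d_e),\qquad N_u=(1-\sigma)I+\sigma B_u,\qquad \Delta_u=B_u-N_u .$$
Thus $S$ adds each pair with probability $\rho$, $B_u$ adds a random star at $u$, and $N_u$ adds such a star with probability $\sigma$. A set in a subscript denotes a product, as in $d_H=\prod_{e\in H}d_e$ and $B_X=\prod_{u\in X}B_u$. For $U\subseteq[n]$, put
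$$P_U=J_{\binom U2}\,B_U\,N_{[n]\setminus U}\,S,\qquad D_U=\sum_{A\subseteq U}(-1)^{|U\setminus A|}P_A .$$

**Lemma 2.1 (Level bound).** *If $|h|\le1$ and $0\le j\le\tau$, then*
$$\sigma^j\sum_{|U|=j}\|D_Uh\|^2\le4 .$$

*Proof.* **Step 1: Expansion.** Substitute $J_{\binom A2}=\prod_{e\subseteq A}(I+d_e)$ and $B_u=N_u+\Delta_u$ into $P_A$. Inclusion–exclusion gives
$$D_U=\sum_{(H,Z):\ V(H)\cup Z=U}d_H\,\Delta_Z\,N_{[n]\setminus Z}\,S, \tag{2.1}$$
where $H$ ranges over graphs and $Z$ over vertex sets.

**Step 2: Grouping by a matching.** Fix an order on all pairs. Assign to each $(H,Z)$ in (2.1) a *signature* $(F,Y,R)$, as follows.

- $F$ is the maximal matching obtained by scanning $H$ greedily in this order. Write $X=V(F)$.
- $Y=Z\setminus X$.
- Call the vertices of $U\setminus(X\cup Y)$ *leaves*. Each leaf $u$ lies in $V(H)$. Let $e_u$ be its first edge in $H$, and let $R$ be the set of these edges.

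Since $F$ is maximal, $e_u$ joins $u$ to $X$. Hence the signature determines $U$, and $j=2|F|+|Y|+|R|$.

Fix a signature that occurs. A graph $H$ has greedy matching $F$ exactly when $F\subseteq H$ and every other edge of $H$ meets an earlier edge of $F$. Let $Q$ consist of the pairs in $\binom U2\setminus(F\cup R)$ that meet an earlier edge of $F$ and that come after $e_u$ whenever they contain a leaf $u$. The pairs $(H,Z)$ with this signature are exactly those satisfying
$$F\cup R\subseteq H\subseteq F\cup R\cup Q,\qquad Y\subseteq Z\subseteq Y\cup X .$$
Their terms in (2.1) sum to
$$J_Q\,d_R\,B_X\,\Delta_Y\,N_{[n]\setminus(X\cup Y)}\,d_F\,S. \tag{2.2}$$

Let $D_{U,a}$ be the sum of (2.2) over the signatures for $U$ with $|F|=a$, and set
$$w_a=\sigma^j\sum_{|U|=j}\|D_{U,a}h\|^2 .$$
We will show that $w_a\le4^{-a}$. The triangle inequality then bounds the quantity in the lemma by $(\sum_{a\ge0}2^{-a})^2=4$.

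We have $D_{U,0}=\Delta_UN_{[n]\setminus U}S$, so Lemma 3.2 gives $w_0\le1$. From now on, let $1\le a\le j/2$.

**Step 3: Charging the losses to the matching.** A given $U$ has at most $j^{2a}(2a+1)^j\le2^{4aj}$ signatures with $|F|=a$. Every pair in $Q$ meets $X$, so $|Q|\le2aj$. For any function $g$,
$$\|J_Qg\|^2=\mathbb E[g(G)^2\mid Q\subseteq G]\le2^{|Q|}\|g\|^2 .$$
The choice of $\tau$ gives $2^{6aj}\le n^{\epsilon a/4}$. Writing $g_F=d_FSh$ and applying Cauchy–Schwarz over signatures, we obtain
$$w_a\le n^{\epsilon a/4}\sigma^{2a}\sum_{F}\ \sum_{Y,R}\sigma^{|Y|+|R|}\big\|d_RB_X\Delta_YN_{[n]\setminus(X\cup Y)}\,g_F\big\|^2. \tag{2.3}$$
Here $F$ ranges over matchings of size $a$. The terms are nonnegative, so we may let $Y$ range over all subsets of $[n]\setminus X$, and $R$ over all sets of pairs with exactly one endpoint in $X$.

**Step 4: Summing over the unmatched vertices.** The operator $B_X$ equals $\prod_{|e\cap X|=1}(I+\sigma d_e)$ times a growth operator. By (3.2), every $g$ therefore satisfies
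$$\sum_R\sigma^{|R|}(d_RB_Xg)^2\le B_X(g^2).$$
By (3.1),
$$\sum_Y\sigma^{|Y|}\big(\Delta_YN_{[n]\setminus(X\cup Y)}g_F\big)^2\le N_{[n]\setminus X}(g_F^2)\le2\psi_F,\qquad\text{where }\psi_F=N_{[n]}(g_F^2).$$
The last inequality holds because $N_u\psi\ge(1-\sigma)\psi$ for $\psi\ge0$, and $(1-\sigma)^{2a}\ge\frac12$. Thus the inner sum in (2.3) is at most $2\,\mathbb E[B_X\psi_F]$.

**Step 5: Summing over matchings.** Let $\theta_e\le\sigma|e\cap X|$ be the probability that $B_X$ adds $e$. Let $\chi_e$ be $1$ if $e$ is present and $-1$ otherwise. Then
$$\mathbb E[B_X\psi_F]=\mathbb E[L\psi_F],\qquad L=\prod_e(1+\theta_e\chi_e).$$
Since $\sum_e\theta_e^2\le4a\sigma^2n$, Lemma 3.3 with $r=20/\epsilon$ gives $\mathbb EL^r\le n^a$. Also $0\le\psi_F\le4^a$. Splitting according to whether $L\le n^{\epsilon a/4}$ yields
$$\mathbb E[L\psi_F]\le n^{\epsilon a/4}\,\mathbb E\psi_F+4^an^{a-(r-1)\epsilon a/4}\le n^{\epsilon a/4}\,\mathbb E\psi_F+n^{-2a}.$$

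By (3.2), $\sum_Fg_F^2\le\rho^{-a}$ pointwise, so $\sum_F\psi_F\le\rho^{-a}$. There are at most $n^{2a}$ matchings $F$. Substituting into (2.3),
$$w_a\le2n^{\epsilon a/4}\sigma^{2a}\big(n^{\epsilon a/4}\rho^{-a}+1\big)\le4\big(n^{-\epsilon/2}\ln n\big)^a\le4^{-a}.\qquad\blacksquare$$

Next we show that a small increase in density absorbs all the noise, including the stars.

**Lemma 2.2 (Hiding the stars).** *Every monotone Boolean function $f$ satisfies*
$$\mathbb E[P_\emptyset f]\le\Pr_{\mathsf G(n,1/2+\rho)}[f=1]+\frac1n .$$

*Proof.* Let $\mu$ be a product distribution with edge probabilities $p_e\in[\frac12,\frac23]$, and fix a vertex $u$. Obtain $\mu^+$ by raising $p_e$ by $\rho/4$ for each $e\ni u$. We claim that every monotone $h$ with values in $[0,1]$ satisfies
$$\mathbb E_\mu[N_uh]\le\mathbb E_{\mu^+}[h]+n^{-4}. \tag{2.4}$$

The left side is $\mathbb E_\nu h$ for $\nu=(1-\sigma)\mu+\sigma\mu^*$, where the product distribution $\mu^*$ raises $p_e$ by $\sigma(1-p_e)$ for each $e\ni u$. Reveal the pairs at $u$ one at a time. Let $L_i$ be the likelihood ratio of $\mu^*$ to $\mu$ on the first $i$ of them. Under $\nu$, the next pair $e$ is present with conditional probability
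$$p_e+\sigma(1-p_e)\frac{\sigma L_i}{1-\sigma+\sigma L_i}\le p_e+\sigma^2L_i .$$
This is at most $p_e+\rho/4$ when $L_i\le n^{\epsilon/4}$. Sample from $\nu$ and $\mu^+$ with one shared uniform random variable per pair. The first graph is then contained in the second, unless the event $\mathcal B=\{\max_iL_i>n^{\epsilon/4}\}$ occurs for the first graph.

Under $\mu$, the martingale $L_i$ is a product of independent factors $1+\zeta_e$, where $\zeta_e$ has mean zero and $|\zeta_e|\le\sigma$. Lemma 3.3 gives $\mathbb E_\mu L_{n-1}^r\le n$ for $1\le r\le40/\epsilon$. Doob's maximal inequality with $r=40/\epsilon$ gives $\mu(\mathcal B)\le n^{-9}$. By Cauchy–Schwarz, $\mu^*(\mathcal B)\le(n\cdot n^{-9})^{1/2}=n^{-4}$. Hence $\nu(\mathcal B)\le n^{-4}$, proving (2.4).

Apply (2.4) to each vertex in turn. Every pair is raised twice, so
$$\mathbb E[N_{[n]}Sf]\le\mathbb E_{\mathsf G(n,1/2+\rho/2)}[Sf]+n^{-3}.$$
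Finally, $S$ raises the density by at most a further $\rho/2$, and $f$ is monotone. $\blacksquare$

### 2.3 Comparing a clique with extra random edges

In this section, assume that $k\ge\sqrt n$ and
$$\gamma:=\frac{4k}{\sigma n}=\frac{120\,k}{\epsilon\sqrt{n\ln n}}\le\frac12 .$$
Let $G\sim\mathsf G(n,\frac12)$. Independently, let $K'$ contain each vertex independently with probability $q=2k/n$. Put $x=G\cup\binom{K'}2$ and
$$z_u=\frac{\mathbb 1_{u\in K'}-q}{1-q},\qquad \Phi(h)=\sum_{|U|\le\tau}z_U\,(D_Uh)(G),$$
where $z_U=\prod_{u\in U}z_u$. For each outcome of $(G,K')$, the map $\Phi$ is a linear functional.

**Lemma 2.3 (Properties of $\Phi$).** *We have $\Phi(1)=1$. If $|h|\le1$, then:*

1. $\mathbb E\,|\Phi(h)-(P_\emptyset h)(G)|\le3\sqrt\gamma$.
2. *If $h$ vanishes on every graph containing the pair $e$, then* $\mathbb E\big[\mathbb 1_{e\in x}\,|\Phi(h)|\big]\le3\gamma^{(\tau-1)/2}$.

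*Proof.* Each $P_A$ fixes constants, so $D_U1=0$ for $U\ne\emptyset$. Thus $\Phi(1)=1$.

The $z_u$ are independent of each other and of $G$. They have mean zero and variance $q/(1-q)\le\gamma\sigma$. Let $\mathcal U$ be any fixed family of sets with sizes between $\ell$ and $\tau$. Orthogonality and Lemma 2.1 give
$$\mathbb E\Big(\sum_{U\in\mathcal U}z_U(D_Uh)(G)\Big)^2\le4\sum_{j\ge\ell}\gamma^j\le9\gamma^\ell. \tag{2.5}$$
Taking $\ell=1$ proves part 1.

For part 2, first suppose $e\in G$. Each $(P_Ah)(G)$ averages $h$ over supergraphs of $G$, so $\Phi(h)=0$.

The other way to have $e\in x$ is $e\subseteq K'$, and then $z_u=1$ at both endpoints of $e$. Group the terms of $\Phi(h)$ by $W=U\setminus e$. When $|W|\le\tau-2$, the group sums to
$$z_W\sum_{A\subseteq e}(D_{W\cup A}h)(G)=z_W\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}(P_{W'\cup e}h)(G).$$
This is zero, because $P_{W'\cup e}$ always adds the edge $e$. On the event $e\subseteq K'$, therefore, $\Phi(h)$ equals the sum over the fixed family $\{U:|U|\le\tau,\ |U\setminus e|\ge\tau-1\}$. Apply (2.5) with $\ell=\tau-1$. $\blacksquare$

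**Lemma 2.4 (Comparison lemma).** *If a monotone switching network of size $m$ computes $f$, then*
$$\Pr_{\mathsf G(n,1/2,k)}[f=1]\le\Pr_{\mathsf G(n,1/2+\rho)}[f=1]+3\sqrt\gamma+3m\gamma^{(\tau-1)/2}+\frac2n .$$

*Proof.* For a node $a$, let $b_a(y)$ indicate that $a$ is reachable from $s$ on input $y$. Then $b_s=1$ and $b_t=f$. For a wire $w$ with endpoints $a,a'$, put $h_w=b_a-b_{a'}$. This function is zero if $w$ has the constant label. If $w$ is labelled by a pair $e_w$, then $|h_w|\le1$ and $h_w$ vanishes on graphs containing $e_w$.

Suppose $f(x)=1$, and choose a simple accepting path for $x$. Telescoping along it gives the identity of functions $1-f=\sum_w\pm h_w$, with the sum taken over the wires of the path. Applying $\Phi$, we find
$$f(x)\le|\Phi(f)|+\sum_w\mathbb 1_{e_w\in x}\,|\Phi(h_w)|,$$
where the sum is now over all wires labelled by pairs. This also holds trivially when $f(x)=0$.

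Take expectations and apply Lemmas 2.3 and 2.2. This bounds $\Pr[f(x)=1]$ by the right side of the lemma, with $1/n$ in place of $2/n$.

Finally, $|K'|\ge k$ except with probability $e^{-k/5}\le1/n$. On that event, a random $k$-subset of $K'$ is a uniform $k$-subset of $[n]$. Since $f$ is monotone, $\Pr_{\mathsf G(n,1/2,k)}[f=1]\le\Pr[f(x)=1]+1/n$. $\blacksquare$

### 2.4 Recovering the clique in optimal monotone space

Set
$$j=\left\lceil2\log\Big(2+\frac{n\log n}{k^2}\Big)\right\rceil+22,\qquad g=\lceil n^{1/4}\rceil,\qquad\kappa=\frac k{2g}.$$
Split the first $\lfloor n/2\rfloor$ vertices as evenly as possible into groups $A_1,\dots,A_g$. Let $A'$ be the set of remaining vertices.

> **Algorithm 1: Common Neighbour Voting**
>
> 1. A $j$-subset of a group *passes* if it has at least $2^{-j}|A'|+0.36k$ common neighbours in $A'$.
> 2. A vertex is *marked* if it belongs to a passing set.
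> 3. A group *votes* for $v\in[n]$ if $v$ is adjacent to at least $0.75\kappa$ of its marked vertices.
> 4. Output the vertices that receive more than $g/2$ votes.

**Lemma 2.5 (Monotone recovery).** *Let $\sqrt n\le k\le n^{2/3}$. Each output bit of Algorithm 1 has a monotone formula of depth $O(j\log n)$. At density $\frac12$, the algorithm has error $\exp(-\Omega(n^{1/4}))$.*

*Proof.* **Space usage:** Step 2 is an OR of at most $n^j$ inputs. The other steps use a constant number of layers of ANDs and thresholds, each with at most $n$ inputs. The total depth is $O(j\log n)$.

**Correctness:** Note that $\kappa=\Omega(n^{1/4})$. By Lemma 3.1, except with probability $\exp(-\Omega(n^{1/4}))$,
$$0.45k\le|K\cap A'|\le0.55k,\qquad 0.9\kappa\le|K\cap A_i|\le1.1\kappa\quad\text{for all }i.$$
Fix such a $K$.

For a $j$-set $U\subseteq A_i$, the number of common neighbours in $A'$ is a sum of independent indicators. Its mean is at least $2^{-j}|A'|+0.44k$ if $U\subseteq K$, and at most $2^{-j}|A'|+0.28k$ otherwise. In both cases the mean is at most $2^{-j}n+k$. By Lemma 3.1, the count falls on the wrong side of the threshold with probability at most
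$$\exp\big(-\min\{2^jk^2/n,\ k\}/700\big)\le n^{-2j}.$$
Here we used $2^j/j\ge2^{j/2}\ge2048\,n\log n/k^2$ and $j=O(\log\log n)$.

Call $A_i$ *good* if its marked vertices are exactly $K\cap A_i$. Since $|K\cap A_i|\ge j$, a union bound shows that each group is good with probability at least $1-1/n$. These events depend on disjoint sets of pairs, so they are independent. More than half the groups are therefore good, except with probability $2^gn^{-g/2}$.

A good group votes for every vertex of $K$. A vertex outside $K$ has at most $0.55\kappa$ neighbours in $K\cap A_i$ in expectation. So, except with probability $ng\,e^{-\Omega(\kappa)}$, no good group votes for any vertex outside $K$. When all these events hold, the output is $K$. $\blacksquare$

**Theorem 1.** *Fix $0<\epsilon<1/10$ and let $\sqrt n\le k\le n^{2/3}$. Choose either detection or recovery, and require either $\epsilon$-reliability or $\epsilon$-tolerance. In all four cases, the least space used by monotone switching networks for the task is*
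$$\Theta\left(\log n\cdot\log\left(2+\frac{n\log n}{k^2}\right)\right).$$
*Monotone formulas attain the upper bound. The recovery lower bound holds even if every nonempty subset of $K$ counts as a correct output.*

*Proof.* **Upper bound:** Lemmas 2.5 and 3.5 give $\frac15$-reliable formulas of size $n^{O(j)}$ for recovery and detection. They are $\epsilon$-reliable, and they are $\epsilon$-tolerant by Lemma 3.4.

**Lower bound:** By Lemma 3.4, $\epsilon$-reliability implies $(\epsilon/3)$-tolerance, so it suffices to treat tolerance. Suppose a tolerant algorithm has size $m$. For detection, let $f$ be the function it computes. For recovery, let $f$ be the OR of its outputs, computed by placing the networks in parallel. By Definition 1.3 and Lemma 3.5,
$$\Pr_{\mathsf G(n,1/2,k)}[f=1]-\Pr_{\mathsf G(n,1/2+\rho)}[f=1]\ge\frac23-\frac1{3(1-k/n)}\ge\frac14. \tag{2.6}$$
Let $\gamma=4k/(\sigma n)$.

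*Case 1: $\gamma\le10^{-3}$.* Lemma 2.4 and (2.6) give $3m\gamma^{(\tau-1)/2}\ge0.15$. Hence
$$\log m\ge\frac{\tau-1}2\log\frac1\gamma-5 .$$
This is the claimed bound, because $\tau=\Theta(\log n)$ and $\gamma^{-2}=\Theta(n\log n/k^2)$.

*Case 2: $\gamma>10^{-3}$.* Now $n\log n/k^2=O(1)$, so we need only show $\log m=\Omega(\log n)$. Planting can change $f$ only if some wire label lies inside $K$, which has probability at most $mk^2/n^2$. By (2.6) and monotonicity, this probability is at least $1/4$. Thus $m\ge n^{2/3}/4$. $\blacksquare$

### 2.5 Dropping either restriction

We first check that robustness costs nothing in the space bound of [Mar20].

**Proposition 2.6 (Without monotonicity).** *Let $C$ be a large enough constant and $C\sqrt n\le k\le n^{2/3}$. There is a deterministic recovery algorithm that is both $\epsilon$-reliable and $\epsilon$-tolerant and uses $O\big((1+\log^*n-\log^*(k/\sqrt n))\log n\big)$ bits of space.*

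*Proof.* Lemmas 2.2 and 2.3 of [Mar20] supply a vertex set $V$ whose membership can be decided in this much space. Except with probability $O(\exp(-n^{0.48}))$, it satisfies $V\subseteq K$ and $|V|\ge k\,2^{-O(\log^*n)}$.

We use the completion step of [Mar20] with a different threshold. Let $\widetilde V$ consist of the vertices $u$ adjacent to all of $V\setminus\{u\}$. Output the vertices with at least $3k/4$ neighbours in $\widetilde V$. This takes $O(\log n)$ additional bits.

Put $r=\lceil n^{1/4}\rceil$. The probability that some $r$ vertices of $K$ have $r$ common neighbours outside $K$ is at most $n^{2r}2^{-r^2}$. The probability that some vertex outside $K$ has at least $2k/3$ neighbours in $K$ is at most $ne^{-k/18}$. If the filter succeeds and neither event occurs, then $K\subseteq\widetilde V$ and $|\widetilde V\setminus K|<r$, and the output is $K$. The algorithm is thus $\frac15$-reliable, and Lemma 3.4 gives tolerance. $\blacksquare$

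Our second example is a shallow filter in the spirit of [MAC20, Mar20]. Replacing the size of the filtered set by its expectation makes it monotone.

**Proposition 2.7 (Without robustness).** *For $7\sqrt{n\ln\ln n}\le k\le n^{2/3}$, monotone formulas of polynomial size recover $K$ with error $o(1)$ at density $\frac12$.*

*Proof.* Split $[n]$ as evenly as possible into $A_1,A_2,A_3$. With probability $1-o(1)$, each part contains $k/3+o(k)$ clique vertices. Fix such a $K$.

Let $V$ consist of the vertices of $A_1$ with at least $|A_2|/2+k/12$ neighbours in $A_2$. A vertex of $A_1\cap K$ belongs to $V$ with probability $1-o(1)$. Every other vertex of $A_1$ belongs with a probability $\eta$ that depends only on $n$ and $k$, and Lemma 3.1 gives $\eta\le(\ln n)^{-2}$. These events are independent and $k\gg\sqrt n$. So with probability $1-o(1)$,
$$|V\cap K|=k/3+o(k),\qquad|V\setminus K|=\eta|A_1|+o(k).$$

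The edges between $A_3$ and $A_1$ are independent of $V$. By Lemma 3.1, with probability $1-o(1)$ every $v\in A_3$ has a number of neighbours in $V$ within $\sqrt{|V|\ln n}=o(k)$ of its mean. That mean is $\eta|A_1|/2+k/3+o(k)$ for $v\in K$, and $\eta|A_1|/2+k/6+o(k)$ otherwise. The fixed threshold $\eta|A_1|/2+k/4$ therefore identifies $K\cap A_3$.

Rotating the three parts recovers all of $K$. Each output uses two layers of thresholds and one layer of ANDs, so it has monotone depth $O(\log n)$. $\blacksquare$

## 3 Auxiliary Lemmas

We use the following standard tail bounds (see [Hoe63]).

**Lemma 3.1.** *Let $X$ have mean $\mu$ and be either hypergeometric or a sum of independent indicators. For $t>0$, each of $\Pr[X\ge\mu+t]$ and $\Pr[X\le\mu-t]$ is at most $\exp(-t^2/(2\mu+t))$. For a sum of $r$ independent indicators, each is also at most $\exp(-2t^2/r)$.*

The next lemma is Bessel's inequality for biased product measures, written for growth operators.

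**Lemma 3.2.** *Let $T_1,\dots,T_r$ be growth operators, let $0<p<1$, and put $M_i=(1-p)I+pT_i$. Every $h$ satisfies, pointwise,*
$$\sum_{W\subseteq[r]}p^{|W|}\Big(\prod_{i\in W}(T_i-M_i)\prod_{i\notin W}M_i\,h\Big)^2\le M_1\cdots M_r(h^2). \tag{3.1}$$
*In particular, if $M=\prod_{e\in E}(I+pd_e)$ for a set $E$ of pairs, then*
$$\sum_{R\subseteq E}p^{|R|}(d_RMh)^2\le M(h^2). \tag{3.2}$$

*Proof.* For one operator, $T-M=(1-p)(T-I)$. Therefore
$$(Mh)^2+p\big((T-M)h\big)^2\le(Mh)^2+p(1-p)(Th-h)^2=(1-p)h^2+p(Th)^2\le M(h^2).$$
For general $r$, pair each $W\subseteq[r-1]$ with $W\cup\{r\}$ and apply this inequality. The left side of (3.1) is then at most $M_r$ applied to the corresponding sum for $r-1$ operators. Induction proves (3.1).

For (3.2), take $T_e=J_{\{e\}}$. Since $d_e^2=-d_e$, we have $T_e-M_e=(1-p)d_e=d_eM_e$. $\blacksquare$

**Lemma 3.3.** *Let $L=\prod_i(1+\zeta_i)$, where the $\zeta_i$ are independent, have mean zero, and satisfy $|\zeta_i|\le\theta_i\le1$. For $r\ge1$, we have $\mathbb EL^r\le\exp(\frac{r^2}2\sum_i\theta_i^2)$.*

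*Proof.* Combine $0\le1+\zeta_i\le e^{\zeta_i}$ with Hoeffding's lemma, $\mathbb Ee^{r\zeta_i}\le e^{r^2\theta_i^2/2}$. $\blacksquare$

The last two lemmas relate the versions of the problem to each other.

**Lemma 3.4 (Reliability implies tolerance).** *Fix $0<2\beta<\alpha\le1$. For large $n$, every $\alpha$-reliable algorithm is $\beta$-tolerant.*

*Proof.* Let $\frac12\le p\le\frac12+n^{\beta-1}$. The likelihood ratio of $\mathsf G(n,p)$ to $\mathsf G(n,\frac12)$ has second moment
$$\big(1+(2p-1)^2\big)^{\binom n2}\le\exp(2n^{2\beta}).$$
Failure is an event determined by the background graph and the independent set $K$. By Cauchy–Schwarz, its probability at density $p$ is at most $\exp(n^{2\beta}-n^\alpha/2)=o(1)$. $\blacksquare$

**Lemma 3.5 (Monotone recovery implies detection).** *Let $f_1,\dots,f_n$ be monotone Boolean functions. Suppose that on $\mathsf G(n,p,k)$, the set $\{v:f_v=1\}$ is a nonempty subset of $K$ with probability at least $1-\delta$. Then $f=\bigvee_vf_v$ accepts $\mathsf G(n,p,k)$ with probability at least $1-\delta$, and accepts $\mathsf G(n,p)$ with probability at most $\delta/(1-k/n)$.*

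*Proof.* The first claim is immediate. For the second, draw $G\sim\mathsf G(n,p)$. If $f(G)=1$, let $v$ be the first vertex with $f_v(G)=1$. The set $K$ is independent of $G$, so it misses $v$ with probability $1-k/n$. In that case monotonicity puts $v$ in the output on $G\cup\binom K2$, which is a failure. Hence $(1-k/n)\Pr[f(G)=1]\le\delta$. $\blacksquare$
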